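# The Value of a Large Audience in a Creator Economy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A content platform posts one contract per round but collects ratings from all of its $M$ users. We ask how much this audience speeds up learning in the creator economy model of Zhu, Karimireddy, Jiao and Jordan. If the right recommendations are known, averaging independent ratings removes the $T^{2/3}$ cost of searching for a contract. We show that this gain almost disappears when recommendations must be learned too. For a fixed number of creators and $M\ge\log^6T$, the minimax regret per user for return-based contracts is
$$\Theta\Big(\sqrt T+\frac{T^{2/3}}{\sqrt{\log M}}\Big).$$
For feature-based contracts of dimension $d$, the audience improves the rate $T^{(d+1)/(d+2)}$ by the factor $(\log M)^{(2d+1)/(2d+4)}$, as long as $\log M$ is at most a small power of $T$. This factor is tight for the linear family.

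## 1 Introduction

A platform in the creator economy makes two kinds of decisions. It offers creators a *contract*, which determines what they produce. It also runs a *recommender system*, which determines what each user sees. Zhu et al. (2023b) introduced the problem of learning both online. Under Lipschitz assumptions they obtained regret $\widetilde{\mathcal O}(T^{2/3})$ for return-based contracts, and concluded that learning to recommend does not worsen the dependence on $T$.

The two decisions use data differently. A recommendation is personal, so each user supplies only a few relevant ratings per round. The contract is shared, so every rating on the platform bears on it. Since a platform may have millions of users and revise its contract only a few hundred times, it is natural to ask:

> *How much does a larger audience help the platform learn?*

Averaging over $M$ users divides the noise variance by $M$. This suggests a per-user regret of about $\sqrt T+T^{2/3}M^{-1/3}$, so that $\sqrt T$ users would make the contract essentially free to learn. We show that the number of users actually required is exponential in $T^{1/3}$.

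### 1.1 Main Results

We work in the tabular model of Zhu et al. (2023b), with ratings independent across users.

**Theorem 1 (Informal).** *If each user sees only part of the content, the minimax regret per user for return-based contracts is $\Theta(\sqrt T+T^{2/3}/\sqrt{\log M})$. For linear feature-based contracts in dimension $d$, it is $\Theta\big(T^{\frac{d+1}{d+2}}(\log M)^{-\frac{2d+1}{2d+4}}\big)$ unless $M$ is exponential in a power of $T$.*

Three conclusions follow.

- **The joint problem is polynomially harder than either part.** Take $M=T^2$. Per user, learning only the contract costs $\mathcal O(\log T)$, and learning only the recommendations costs $\mathcal O(\sqrt T)$. Learning both costs $\Theta(T^{2/3}/\sqrt{\log T})$.
- **The audience still helps.** The platform can evaluate a contract more accurately than it can learn the recommendations that realize the contract's value.
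- **The obstacle persists with many creators.** With $K$ creators and one slot, the regret per user is $K^{1/3}T^{2/3}$ up to logarithmic factors.

### 1.2 Related Work

**Online contract design.** Ho et al. (2016) and Zhu et al. (2023a) study regret in repeated principal-agent problems. Ai et al. (2026) determine the minimax exponent for unrestricted bounded contracts. These models have no recommender. The lower bound of Zhu et al. (2023b) uses one creator and one user, so recommendation plays no role in it. Copying such an instance to $M$ independent users gives a problem that averaging makes easy (Proposition 1).

**Continuum-armed and multi-user bandits.** The exponent $(d+1)/(d+2)$ is that of Lipschitz bandits (Kleinberg, 2004; Kleinberg et al., 2008). Song et al. (2018) study users who share a broadcast recommendation, and Ghosh et al. (2021) study gains from similarity between users. We assume no similarity. Our algorithm uses successive elimination (Even-Dar et al., 2006) and MOSS (Audibert and Bubeck, 2009).

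**Estimation of nonsmooth functionals.** The value of a contract is an average of maxima, and the closest work concerns estimating such averages. Polynomial approximation and moment-matching priors for this purpose are due to Lepski et al. (1999) and Cai and Low (2011). Vinayak et al. (2019) obtain error $1/\sqrt{n\log M}$ for a population of $M$ coins, each tossed $n$ times. Lee et al. (2023) and Koch et al. (2026) use polynomial approximation to estimate the value of an optimal policy. We also borrow Taylor debiasing with independent blocks (see Koltchinskii and Li, 2023), band-limited smoothing (see Zhou and Li, 2019), and one-sided Chebyshev priors in the spirit of Wu and Yang (2019).

These works bound estimation error, and they do not determine the regret. Applying a $1/\sqrt{n\log M}$ estimator at each point of a grid gives $T^{2/3}(\log M)^{-1/3}$, even before paying for exploratory recommendations. Our upper bound rests on a multiscale estimator that shares samples between nearby contracts. Our lower bound adds the recommendation mistakes incurred while a contract is tested.

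## 2 Problem Formulation

### 2.1 Notation

We write $t_+=\max\{t,0\}$, $|z|$ for the maximum norm, $\mathsf{TV}$ for total variation distance, and $\mathrm{clip}_B$ for projection onto $[-B,B]$. Throughout,
$$T\ge2,\qquad M\ge\max\{2,\log^6T\}.$$
Constants $c,C>0$, including those in $\mathcal O$ and $\asymp$, may depend on the parameters $K,S,L,d,A_0$ below. They never depend on $M$ or $T$.

### 2.2 Single-round interaction

- *Contract.* The platform chooses $x$ from a compact metric space $\mathcal X$. A return-based contract is a share $\alpha\in[0,1]$. A feature-based contract is a function $g$ from contents to $[0,1]$, taken from a family with the supremum metric.
- *Content.* Creator $k\in[K]$ produces $c_k(x)$, a deterministic function of the contract.
- *Recommendation.* User $j\in[M]$ is shown a *slate* $a_j$ from the set $\mathcal A$ of $S$-element subsets of $[K]$. We assume $1\le S<K$.
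- *Rating.* For each $k\in a_j$, the user returns $R(j,c_k(x))\in[0,1]$, with mean $\mu_{jk}(x)$.

Under the two kinds of contract, the platform's payoff from user $j$ is respectively
$$(1-\alpha)\sum_{k\in a_j}R(j,c_k(\alpha))\qquad\text{or}\qquad\sum_{k\in a_j}R(j,c_k(g))-b(g),$$
where $b(g)=\frac1M\sum_kg(c_k(g))$. Let $r_{ja}(x)$ be the mean payoff from slate $a$, and put
$$v_j(x)=\max_{a\in\mathcal A}r_{ja}(x),\qquad V(x)=\frac1M\sum_jv_j(x),\qquad V^\star=\max_xV(x).$$
The *loss* of slate $a$ for user $j$ at $x$ is $v_j(x)-r_{ja}(x)$.

**Assumption 1.** The functions $\mu_{jk}$, and $b$ in the feature-based case, are $L$-Lipschitz, where $L>0$.

**Assumption 2.** There are $d\ge1$ and $A_0$ such that, for $h\in(0,1]$, every subset of $\mathcal X$ with pairwise distances above $h$ has at most $A_0h^{-d}$ points.

Both follow, with adjusted constants, from the assumptions of Zhu et al. (2023b). Return-based contracts have $d=1$.

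### 2.3 Multi-round interaction

**Procedure 1.** In round $t$:

1. The platform posts $x_t$ and observes the contents.
2. It selects slates $a_{1t},\dots,a_{Mt}$.
3. It observes the ratings of the items shown. Given the past and these choices, users respond independently, each with a law depending only on the user, the contract and her slate.

The regret per user is
$$\mathsf{Regret}=\sum_{t=1}^T\big(V^\star-V(x_t)\big)+\sum_{t=1}^T\frac1M\sum_j\big(v_j(x_t)-r_{ja_{jt}}(x_t)\big).$$
This is the regret of Zhu et al. (2023b) divided by $M$. We call its two nonnegative parts the *contract regret* and the *recommendation regret*. Let $\mathfrak R(M,T)$ be the infimum over algorithms of the supremum of $\mathbb E[\mathsf{Regret}]$ over instances satisfying Assumption 1.

## 3 Joint Design with a Large Audience

### 3.1 Return-based contracts

We describe the algorithm for general $d$. After an affine rescaling by a constant factor, payoffs lie in $[0,1]$ and every $r_{ja}$ is 1-Lipschitz. The algorithm has three ingredients.

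- **MOSS** has expected regret at most $49\sqrt{|\mathcal A|n}$ over a known number $n$ of rounds, for arms with i.i.d. payoffs in $[0,1]$ (Audibert and Bubeck, 2009). We treat slates as arms.
- **Screen**$(\omega)$, for $\omega\ge1$, runs for one user at a fixed contract and a scale $h=2^{-I}$. It starts with all slates and performs stages $i=I,\dots,0$, with $\gamma_i=2^ih$. Stage $i$ shows each surviving slate $\lceil\log(2|\mathcal A|)\,\omega2^{i/2}\gamma_i^{-2}\rceil$ times. It then discards the slates whose stage average is more than $6\gamma_i$ below the largest.
- **A smoothed maximum** $G_{\mathcal B,\epsilon}$ approximates $z\mapsto\max_{a\in\mathcal B}z_a$ to accuracy $\mathcal O(\epsilon)$. It is constructed in Lemma 2.

The constants $P,C_1,C_2$ are fixed in Appendix A. We write $\partial_\xi$ for the derivative along the vector $\xi$.

---

**Algorithm 1: Multiscale elimination with a user panel**

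Let $D$ be the largest power of two with $e^{C_1D}\le M^{2/5}$, or $D=1$ if there is none. Let $\epsilon_\star$ be a power of $1/2$ within a factor two of $\max\{(TD^{d+1/2})^{-1/(d+2)},T^{-1/(d+1)}\}$. Set $\mathcal Y=\mathcal X$.

**For** $\epsilon=1,\frac12,\dots,\epsilon_\star$:

1. Put $h=\min\{D\epsilon,1\}$ and $\Lambda=h/\epsilon=2^J$. For $0\le\ell\le J$, put
$$h_\ell=2^{-\ell}h,\qquad p_\ell=P\Lambda2^{-\ell},\qquad m_\ell=\lceil h^{-2}4^{-d\ell}\rceil,\qquad n_\ell=p_\ell m_\ell.$$
The *nodes* of level $\ell$ form a maximal subset of $\mathcal Y$ with pairwise distances above $h_\ell$. Give each node of level $\ell\ge1$ a parent of level $\ell-1$ within distance $2h_\ell$. Nodes of level $0$ are *roots*, and nodes of level $J$ are *leaves*.
2. Place each user in the *panel* independently with probability $1/D$.
3. Post each root. Every user runs Screen$(1)$ and averages $h^{-2}$ further payoffs of one survivor, obtaining $\tilde v_j$. Each panel user then runs Screen$(\Lambda)$ afresh, obtaining survivors $\mathcal B$. She records a vector $y\in\mathbb R^{\mathcal B}$ by averaging $n_0$ payoffs per slate. She also records $p_0$ vectors $\xi_{0i}$, each an average of $m_0$ payoffs per slate, minus $y$.
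4. For each node of level $\ell\ge1$, post the node and then its parent. Each panel user records $p_\ell$ vectors $\xi_{\ell i}\in\mathbb R^{\mathcal B}$, using her set $\mathcal B$ from the node's root. Each vector is an average of $m_\ell$ payoffs per slate at the node, minus such an average at the parent.
5. For each leaf $x$, use the data along its path from the root to compute, for each panel user,
$$Z_j=\prod_{\ell=0}^J\Big(\sum_{k=0}^{p_\ell-1}\frac{\partial_{\xi_{\ell1}}\cdots\partial_{\xi_{\ell k}}}{k!}\Big)G_{\mathcal B,\epsilon}(y).$$
Set $Q_j=D(Z_j-\tilde v_j)$ in the panel and $Q_j=0$ outside it. With $B=\epsilon M^{2/5}$, set
$$\hat V(x)=\frac1M\sum_j\big(\tilde v_j+\mathrm{clip}_B(Q_j)\big).$$
6. Keep the leaves with $\hat V(x)\ge\max\hat V-(2C_2+1)\epsilon$. Restrict $\mathcal Y$ to its points within $\epsilon$ of a kept leaf.

**Finally,** post any contract in $\mathcal Y$ and run MOSS for every user.

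All averages use fresh samples. Each stretch at a fixed contract lasts as long as it would if all slates survived, and spare rounds are filled with survivors. While the panel collects data, every other user runs MOSS, restarted for each stretch. The algorithm halts after round $T$.

---

**Theorem 2.** *For return-based contracts,*
$$\mathfrak R(M,T)\asymp\sqrt T+\frac{T^{2/3}}{\sqrt{\log M}},$$
*and Algorithm 1 attains this rate.*

Appendix A contains the proof. For comparison, each half of the problem is much cheaper on its own, as shown in Appendix B.

**Proposition 1.** *For return-based contracts, a platform that is told an optimal contract can achieve expected regret $\mathcal O(\sqrt T)$ per user. A platform that is told each user's best slate at each contract can achieve $\mathcal O\big(\log T+T^{2/3}(\log T/M)^{1/3}\big)$. The second bound also holds under full recommendation, $S=K$.*

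**Remark 1.** The rate comes from the following balance. To reach accuracy $\epsilon$, the platform needs heavy sampling only at $1/(D\epsilon)$ roots, where $D\asymp\log M$. Each root takes $n\asymp1/(D\epsilon^2)$ rounds and costs $\sqrt n$ in recommendation regret. The total is $D^{-3/2}\epsilon^{-2}+T\epsilon$, whose minimum has order $T^{2/3}D^{-1/2}$.

**Remark 2.** The proof in Zhu et al. (2023b, Appendix A) displays the total regret bound $\widetilde{\mathcal O}(KM/\epsilon+KM\epsilon T+\sqrt{KMST/\epsilon})$ before fixing $\epsilon$. With $M=T$ and $\epsilon=T^{-1/2}$, this would give $\widetilde{\mathcal O}(\sqrt T)$ per user, which Theorem 2 rules out. That step sums $MST$ confidence widths over $KM/\epsilon$ entries, so its last term should be $M\sqrt{KST/\epsilon}$. Their $\widetilde{\mathcal O}(T^{2/3})$ guarantee is unaffected.

### 3.2 Feature-based contracts

Let $\mathbb B^d$ be the nonnegative part of the Euclidean unit ball. The *linear family* consists of the contracts $g_\theta(c)=\theta^\top c$ with $\theta,c\in\mathbb B^d$.

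**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$\mathbb E[\mathsf{Regret}]\le C\Big(T^{\frac{d+1}{d+2}}(\log M)^{-\frac{2d+1}{2d+4}}+T^{\frac d{d+1}}\Big).$$
*For the linear family,*
$$\mathfrak R(M,T)\ge c\Big(T^{\frac{d+1}{d+2}}(\log M)^{-\frac{2d+1}{2d+4}}+\sqrt T\Big).$$
*The bounds match whenever $\log M\le T^{2/((d+1)(2d+1))}$.*

This is proved together with Theorem 2 in Appendix A.

**Remark 3.** Fine levels can be sampled lightly because their increments are small and need only a low Taylor degree. Level $\ell$ contributes $\mathcal O((1+\ell)2^{-\ell}D)$ to the logarithm of the variance. These contributions sum to $\mathcal O(D)$, which averaging over $M$ users absorbs.

## 4 Alternative Regime with Many Creators

The constants above depend on $K$. When $K$ grows, the audience still gives at most a polylogarithmic gain.

**Theorem 4.** *For return-based contracts with $S=1$ and $2\le K\le T$,*
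$$c\,\frac{K^{1/3}T^{2/3}}{\log^4(MK)}\le\mathfrak R(M,T)\le C\,K^{1/3}T^{2/3}\log^{1/3}(MT),$$
*where $c$ and $C$ depend only on $L$.*

The upper bound is the standard analysis of the UCB method of Zhu et al. (2023b), with a retuned grid. The lower bound shows that the platform cannot avoid the factor $K^{1/3}$ by testing different creators on different users. Both are proved in Appendix C.

## 5 Discussion and Conclusion

We determined how audience size affects the joint learning of contracts and recommendations. A contract is worth the average of what it yields from each user's *best* slate. Because these maxima are taken before averaging, the benefit of $M$ users falls from a power of $M$ to a power of $\log M$. Several questions remain.

- For $d\ge2$, our bounds separate when $M$ is exponential in a power of $T$.
- Theorem 4 leaves open the exact logarithmic factor and the dependence on a growing $S$.
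- Our lower bounds use unrelated preferences. It would be useful to know how much shared structure restores a polynomial gain.

## A Proof of Theorems 2 and 3

### Upper Bound

The upper bound in Theorem 2 is the case $d=1$ of the argument below. The claim is trivial for bounded $T$, so assume that $T$, and hence $M$, is large. Fix a phase and condition on the history before it. The schedule of contracts in the phase is then fixed, and different users' data are independent. Every node is within $2h$ of its root.

**Lemma 1.** *Screen$(\omega)$ at a contract $x_0$ takes $\mathcal O(\omega/h^2)$ rounds and has expected total loss $\mathcal O(\omega/h)$. There is a random variable $\Gamma\ge0$ with*
$$\mathbb E\Gamma\le Che^{-\omega},\qquad\mathbb P(\Gamma\ge th)\le Ce^{-\sqrt t}\quad(t>0),$$
*such that at every $x$ within $2h$ of $x_0$, each survivor has loss at most $20\max\{h,\Gamma\}$, and the best survivor has loss at most $20\Gamma$.*

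*Proof.* Say that stage $i$ fails if one of its averages errs by more than $\gamma_i$. By Hoeffding's inequality, this has probability at most $\exp(-\omega2^{i/2})$. Let $\Gamma$ be the value of $\gamma_i$ at the first failing stage, and $0$ if none fails. Summing over $i$, with $\omega2^{i/2}\ge\omega+2^{i/2}-1$, gives both bounds on $\Gamma$.

Suppose all stages through stage $i$ succeed. Then every slate with loss at most $4h$ at $x_0$ survives, and every survivor has loss at most $8\gamma_i$ there. Consequently, slates used in stage $i$ always have loss at most $16\max\{\gamma_i,\Gamma\}$, and final survivors have loss at most $16\max\{h,\Gamma\}$. The number of rounds is at most $C\sum_i\omega2^{i/2}\gamma_i^{-2}\le C\omega/h^2$. The expected loss is at most $C\sum_i\omega2^{i/2}\gamma_i^{-1}\le C\omega/h$.

Moving from $x_0$ to $x$ changes each loss by at most $4h$. If $\Gamma=0$, the best slate at $x$ therefore survives. Otherwise $\Gamma\ge h$, and both claims follow from the bound on final survivors. ∎

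Lemma 1 with $\omega=1$ and Hoeffding's inequality give, for each leaf $x$,
$$\mathbb P\big(|\tilde v_j-v_j(x)|\ge th\big)\le Ce^{-c\sqrt t}\qquad(t>0).\tag{1}$$

**Lemma 2.** *There is a constant $\kappa\ge1$ such that, for all nonempty $\mathcal B\subseteq\mathcal A$ and $\epsilon>0$, the function $F(z)=\max_{a\in\mathcal B}z_a$ has a smooth approximation $G=G_{\mathcal B,\epsilon}$ with*
$$|G-F|\le\kappa\epsilon,\qquad|\partial_{\xi_1}\cdots\partial_{\xi_k}G|\le\epsilon\prod_{i=1}^k\frac{\kappa|\xi_i|}\epsilon\quad(k\ge1).$$

*Proof.* Take a real Schwartz function $\phi$ on $\mathbb R^{\mathcal B}$ with integral one and compactly supported Fourier transform. Take a Schwartz function $\psi$ whose transform equals one on that support, so that $\phi=\phi*\psi$. Let $\phi_\epsilon,\psi_\epsilon$ be their integral-preserving dilations to scale $\epsilon$, and set $G=F*\phi_\epsilon$.

Since $F$ is 1-Lipschitz, $|G-F|\le\epsilon\int|z||\phi(z)|\,dz$. Moreover,
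$$\partial_{\xi_1}\cdots\partial_{\xi_k}G=(\partial_{\xi_1}F)*\phi_\epsilon*\partial_{\xi_2}\psi_\epsilon*\cdots*\partial_{\xi_k}\psi_\epsilon.$$
Now use $|\partial_\xi F|\le|\xi|$, $\|\phi_\epsilon\|_{L^1}\le C$ and $\|\partial_\xi\psi_\epsilon\|_{L^1}\le C|\xi|/\epsilon$. ∎

We set $P=\lceil4e\kappa\rceil$.

**Lemma 3.** *For a panel user $j$ and a leaf $x$,*
$$|\mathbb EZ_j-v_j(x)|\le C\epsilon,\qquad\mathbb E(Z_j-v_j(x))^2\le\epsilon^2e^{C\Lambda}.$$

*Proof.* Drop the index $j$, condition on $\mathcal B$, and let $r(\cdot)\in\mathbb R^{\mathcal B}$ be the vector of mean payoffs. Let $x_0,\dots,x_J=x$ be the path from the root. Put
$$\delta_0=r(x_0)-y,\qquad\delta_\ell=r(x_\ell)-r(x_{\ell-1})\quad(\ell\ge1).$$
Then $y+\sum_\ell\delta_\ell=r(x)$, and $|\delta_\ell|\le2h_\ell$ for $\ell\ge1$. Since $n_0=P\Lambda/h^2$, Hoeffding's lemma gives
$$\mathbb Ee^{2\kappa|\delta_0|/\epsilon}\le2|\mathcal A|e^{\kappa^2\Lambda/(2P)}\le2|\mathcal A|e^{p_0/2}.\tag{2}$$

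*Bias.* Given $y$, the vectors $\xi_{\ell i}$ are independent with means $\delta_\ell$. By multilinearity, $\mathbb E[Z\mid y]=\big(\prod_\ell\mathcal T_\ell\big)G(y)$, where $\mathcal T_\ell=\sum_{k<p_\ell}\partial_{\delta_\ell}^k/k!$. Write $\tau_\delta f=f(\cdot+\delta)$. Taylor's formula says
$$\mathcal T_\ell=\tau_{\delta_\ell}-\int_0^1\frac{(1-s)^{p_\ell-1}}{(p_\ell-1)!}\,\tau_{s\delta_\ell}\,\partial_{\delta_\ell}^{p_\ell}\,ds.$$
Expand the product of these commuting operators. The term containing only translations gives $G(r(x))$. By Lemma 2, the term with remainders at a nonempty set $E$ of levels is at most $\epsilon\prod_{\ell\in E}\eta_\ell$ in absolute value, where $\eta_\ell=(\kappa|\delta_\ell|/\epsilon)^{p_\ell}/p_\ell!$. Hence
$$\big|\mathbb E[Z\mid y]-G(r(x))\big|\le\epsilon\prod_{\ell=0}^J(1+\eta_\ell).$$

For $\ell\ge1$ we have $p_\ell=Ph_\ell/\epsilon$, so $\eta_\ell\le(2e\kappa/P)^{p_\ell}\le2^{-p_\ell}$. These terms sum to at most one, since the $p_\ell$ are distinct positive integers. Also $\eta_0\le2^{-p_0}e^{2\kappa|\delta_0|/\epsilon}$, so $\mathbb E\eta_0\le2|\mathcal A|$ by (2). Thus $|\mathbb EZ-F(r(x))|\le C\epsilon$.

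*Second moment.* Lemma 2 gives $|Z-G(y)|\le\epsilon\prod_\ell U_\ell$, where
$$U_\ell=\sum_{k<p_\ell}\frac1{k!}\prod_{i\le k}\frac{\kappa|\xi_{\ell i}|}\epsilon.$$
The $U_\ell$ are independent. For $\ell\ge1$, the $L^2$ norm of $|\xi_{\ell i}|$ is at most $2h_\ell+C/\sqrt{m_\ell}\le Ch2^{d\ell}$. We use the inequality $\sum_{k<p}t^k/k!\le w^pe^{t/w}$, valid for $t\ge0$ and $w\ge1$, with $w=2^{(d+1)\ell}$. It gives
$$\|U_\ell\|_{L^2}\le\sum_{k<p_\ell}\frac{(C\Lambda2^{d\ell})^k}{k!}\le\exp\big(C'(1+\ell)2^{-\ell}\Lambda\big).$$
At level $0$, the same reasoning gives $\mathbb E[U_0^2\mid y]\le\exp(2\kappa(|\delta_0|+Ch)/\epsilon)$. By (2), $\mathbb EU_0^2\le e^{C\Lambda}$. Multiply these bounds, and note that $|G(y)-F(r(x))|\le\kappa\epsilon+|\delta_0|+2h$. We obtain $\mathbb E(Z-F(r(x)))^2\le\epsilon^2e^{C\Lambda}$.

Finally, remove the conditioning on $\mathcal B$. By Lemma 1, $0\le v(x)-F(r(x))\le20\Gamma$, where $\mathbb E\Gamma\le C\epsilon\Lambda e^{-\Lambda}\le C\epsilon$ and $\mathbb E\Gamma^2\le C\epsilon^2\Lambda^2$. Both claims follow. ∎

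Lemma 3, (1) and $\Lambda\le D$ give a constant $C_1$, independent of $D$, such that
$$\mathbb EQ_j^2+\mathbb E(\tilde v_j-v_j(x))^2\le\epsilon^2e^{C_1D}.\tag{3}$$
This is the constant in Algorithm 1. In particular, $D\asymp\log M$, and the right side of (3) is at most $\epsilon B$.

**Lemma 4.** *There is a constant $C_2$ such that each leaf satisfies $|\hat V(x)-V(x)|\le C_2\epsilon$ with probability at least $1-T^{-3}$.*

*Proof.* Panel membership is independent of $\tilde v_j$, so $\mathbb E[\tilde v_j+Q_j]=\mathbb EZ_j$. Consider the independent variables
$$\Delta_j=\mathrm{clip}_B(\tilde v_j-v_j(x))+\mathrm{clip}_B(Q_j)\in[-2B,2B].$$
Since $|t-\mathrm{clip}_B(t)|\le t^2/B$, Lemma 3 and (3) give $|\mathbb E\Delta_j|\le C\epsilon$. By Hoeffding's inequality, their average deviates from its mean by more than $\epsilon$ with probability at most $2\exp(-M^{1/5}/8)$.

This average equals $\hat V(x)-V(x)$ unless some $|\tilde v_j-v_j(x)|$ exceeds $B$. By (1), that has probability at most $CM\exp(-cM^{1/5}/\sqrt D)$. Since $\log T\le M^{1/6}$, the two probabilities sum to at most $T^{-3}$ for large $T$. ∎

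*Elimination.* Fix an optimal contract $x^\star$. Suppose that $x^\star\in\mathcal Y$ and that all estimates of the phase satisfy the bound in Lemma 4. A leaf within $\epsilon$ of $x^\star$ has $\hat V\ge V^\star-(C_2+1)\epsilon$, while $\max\hat V\le V^\star+C_2\epsilon$. So $x^\star$ is retained, and every retained contract has $V\ge V^\star-(4C_2+3)\epsilon$.

There are $\mathcal O(\epsilon_\star^{-d})=\mathcal O(T)$ leaves over all phases. Rounds following an inaccurate estimate therefore contribute $\mathcal O(1)$ to the expected regret. It remains to bound the cost of a phase that begins with every contract in $\mathcal Y$ being $\mathcal O(\epsilon)$-optimal.

*Cost of a phase.* A node of level $\ell$ uses $\mathcal O(n_\ell)$ rounds, and $n_\ell\le n_0=P\Lambda/h^2$. Its costs are as follows.

- The contract regret is $\mathcal O(\epsilon n_\ell)=\mathcal O(\sqrt{n_\ell})$.
- A user outside the panel loses $\mathcal O(\sqrt{n_\ell})$ in expectation under MOSS. At a root, computing $\tilde v_j$ costs each user a further $\mathcal O(1/h)=\mathcal O(\sqrt{n_0})$.
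- By Lemma 1, a panel user loses $\mathcal O(hn_\ell)=\mathcal O(\sqrt{\Lambda n_\ell})$ in expectation, including screening. Each user is in the panel with probability $1/D\le1/\Lambda$.

So the expected regret of the phase is at most
$$C\sum_{\ell=0}^Jh_\ell^{-d}\sqrt{n_\ell}\le C\sqrt\Lambda\sum_{\ell=0}^J\Big(h^{-d-1}2^{-\ell/2}+h^{-d}2^{(d-1/2)\ell}\Big)\le C\big(\sqrt\Lambda\,h^{-d-1}+\epsilon^{-d}\big).$$
If $h=D\epsilon$, then $\sqrt\Lambda\,h^{-d-1}=D^{-d-1/2}\epsilon^{-d-1}$. If $h=1$, this term is $\epsilon^{-1/2}\le\epsilon^{-d}$. Summing over phases and adding the final stretch gives
$$\mathbb E[\mathsf{Regret}]\le C\big(D^{-d-1/2}\epsilon_\star^{-d-1}+\epsilon_\star^{-d}+T\epsilon_\star+\sqrt T\big)\le C'T\epsilon_\star.$$
This is the claimed bound. ∎

### Lower Bound

**A common family of instances.** Identify a contract with $x=\alpha$ or $x=\theta$. For the linear family, the supremum metric is within a factor $\sqrt2$ of the Euclidean metric on $\theta$. Both contract spaces contain $\mathcal Q=[0,1/(2d)]^d$.

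Let $f_j:\mathcal X\to[-1,1]$ be 1-Lipschitz in the Euclidean metric and vanish outside $\mathcal Q$. Define
$$\beta_{jk}=4\ \ (k<S),\qquad\beta_{jS}=2,\qquad\beta_{j,S+1}=2+f_j,\qquad\beta_{jk}=0\ \ (k>S+1).$$
Use the contents $c_k(x)=\lambda(x+2ke_1)$, where $e_1$ is the first coordinate vector. Use independent Bernoulli ratings with means, in the two cases,
$$\mu_{jk}(\alpha)=\frac{\lambda\beta_{jk}(\alpha)}{\max\{1-\alpha,1/2\}},\qquad\mu_{jk}(\theta)=\lambda\beta_{jk}(\theta)+\frac{b(\theta)}S.\tag{4}$$
For a small constant $\lambda>0$, these are valid instances satisfying Assumption 1. A content determines $(k,x)$, so the means are well-defined functions of user and content. The contents reveal nothing about the $f_j$.

Put $u_0=\lambda(4S-2)$, and let $\sigma\in\{0,1\}$ indicate whether slate $a$ contains item $S+1$. Then
$$r_{ja}(x)\le u_0+\lambda\sigma f_j(x)\ \text{ on }\mathcal X,\qquad v_j(x)=u_0+\lambda f_j(x)_+\ \text{ on }\mathcal Q.\tag{5}$$

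Place $N=\lfloor1/(4dH)\rfloor^d$ disjoint open Euclidean balls of radius $H$ in $\mathcal Q$. Call them *cells*, and let $z_i$ be their centers. Set
$$\varphi_i(x)=(1-\|x-z_i\|_2/H)_+,\qquad f_j=H\sum_iX_{ji}\varphi_i,\qquad X_{ji}\in[-1,1].$$

We generate ratings as follows. Each pair $(j,i)$ has a *tape* of independent signs with mean $HX_{ji}$. When $x_t$ lies in cell $i$, each user independently reads her next sign with probability $\varphi_i(x_t)$, and otherwise takes the value $0$. Her ratings are drawn from (4) with this value in place of $f_j(x_t)$. Since (4) is affine in $f_j$, they have the correct law.

**Lemma 5.** *Let $\nu,\nu'$ be priors for $X_{ji}$ whose $k$-th moments differ by $\zeta_k$. The resulting laws of the first $n$ tape entries satisfy $4\,\mathsf{TV}^2\le\sum_{k\ge1}(nH^2)^k\zeta_k^2/k!$.*

*Proof.* Relative to the uniform law on $\{\pm1\}^n$, each density has the form $\mathbb E\prod_s(1+HXy_s)$. Their difference is $\sum_{E\subseteq[n]}H^{|E|}\zeta_{|E|}\prod_{s\in E}y_s$. Apply Cauchy–Schwarz, Parseval's identity and $\binom nk\le n^k/k!$. ∎

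For point masses at $\pm\gamma$ with $nH^2\gamma^2\le1/8$, this gives
$$\mathsf{TV}^2\le\sinh(1/8)<1/4.\tag{6}$$

**The $\sqrt T$ term.** Take $H=1/(4d)$, so there is one cell. Let the $X_{j1}$ be independent and uniform on $\pm\gamma$, where $\gamma=(8T)^{-1/2}$. Then $\mathbb EV^\star=u_0+\lambda H\gamma/2$. By (5) and (6), the expected payoff from user $j$ in any round is at most
$$u_0+\lambda H\,\mathbb E\big[\mathbb E[X_{j1}\mid\text{first $T$ tape entries}]_+\big]=u_0+\lambda H\gamma\,\mathsf{TV}/2\le u_0+\lambda H\gamma/4.$$
Hence $\mathfrak R(M,T)\ge c\sqrt T$.

**The main term.** Now set
$$D=2\lceil\log(8M)\rceil,\qquad H=(D^{3/2}/T)^{1/(d+2)},\qquad n=\lfloor D/(8H^2)\rfloor.$$
We prove a lower bound of order $TH/D=T^{\frac{d+1}{d+2}}D^{-\frac{2d+1}{2d+4}}$. This quantity also equals $T^{1/3}H^{-(2d+1)/3}$. By the $\sqrt T$ bound, we may therefore assume that $T$ is large and that $H$ is below a small constant. Then $N$ and $n$ are large, and $N,n\le T$. Call the first $n$ entries of a tape its *prefix*.

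*Step 1: the prior.* We use Lemma 1 of Cai and Low (2011), together with Bernstein's bound quoted there. For even $D$, it gives symmetric laws $\nu_0,\nu_1$ on $[-1,1]$ that have the same first $D$ moments and satisfy $\int|t|\,d\nu_1-\int|t|\,d\nu_0\ge c/D$. By symmetry, their means of $t_+$ differ by at least half this amount. By Lemma 5, their prefix laws satisfy
$$\mathsf{TV}^2\le\sum_{k>D}\Big(\frac{eD}{8k}\Big)^k\le e^{-D},\qquad\text{so}\qquad\mathsf{TV}\le\frac1{8M}.\tag{7}$$

Call $\lfloor M/2\rfloor$ of the users *signal users* and the rest *decoys*. Choose a cell $i^\star$ uniformly, then draw all coefficients independently.

- A signal user has $X_{ji}\sim\nu_1$ if $i=i^\star$, and $X_{ji}\sim\nu_0$ otherwise.
- A decoy has $X_{ji}$ uniform on $\pm D^{-1/2}$.

Let $\mathbb P_i$ be the law given $i^\star=i$. Let $\mathbb P_0$ be the law when signal users draw from $\nu_0$ in every cell.

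For a decoy $j$, let $e_{ji}$ be the smaller posterior probability of the two values of $X_{ji}$, given its prefix. By (6), $\mathbb Ee_{ji}\ge1/4$. Put $\bar X_i=\frac1M\sum_j(X_{ji})_+$. For a small constant $c_1$, let $\mathcal E$ be the event that
$$\bar X_{i^\star}\ge\bar X_i+\frac{c_1}D\ \text{ for all }i\ne i^\star,\qquad\frac1M\sum_{j\text{ decoy}}e_{ji}\ge\frac1{16}\ \text{ for all }i.$$
Hoeffding's inequality and $M\ge\log^6T$ give $\mathbb P(\mathcal E^c)\le CNe^{-cM/D^2}\le1/8$.

*Step 2: early rounds.* Put $w_i(t)=\sum_{s\le t}\varphi_i(x_s)$. Cell $i$ is *opened* in the first round with $w_i(t)>n/4$. Its visits before that round are *early*.

Modify the process so that, in early rounds, a user who has exhausted her prefix takes the value $0$. In the original process, let $\rho_t$ count the reads from tape $(j,i)$ through round $t$. Then $\exp(\rho_t-(e-1)w_i(t))$ is a supermartingale. So more than $n$ early reads occur with probability at most $e^{-n+(e-1)n/4}\le e^{-n/2}$.

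The modification thus changes the expected regret by at most $CTMNe^{-n/2}$. We have $MN\le e^DH^{-d}$ and $n\ge D/(16H^2)$. Hence this change is $o(TH/D)$ as $H\to0$, uniformly in $D$. We work with the modified process from now on.

*Step 3: the good cell is not found quickly.* Let $E_i$ be the event that cell $i$ is among the first $\lfloor N/4\rfloor$ cells opened. It depends on the coefficients and tapes of cell $i$ only through the prefixes. By (7), $\mathbb P_i(E_i)\le\mathbb P_0(E_i)+1/8$. Also $\sum_i\mathbb P_0(E_i)\le N/4$, so $\mathbb P(E_{i^\star})\le3/8$. Therefore at least one of the following events has probability at least $1/4$:

- (a) $\mathcal E$ holds and $i^\star$ is never opened.
- (b) $\mathcal E$ holds and at least $\lfloor N/4\rfloor$ cells are opened.

*Step 4: both events are costly.* On $\mathcal E$, (5) gives
$$V^\star-V(x)\ge\frac{c_1\lambda H}D\big(1-\varphi_{i^\star}(x)\big).$$
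On event (a), $\sum_t\varphi_{i^\star}(x_t)\le n/4\le T/2$. The contract regret is then at least $cTH/D$.

For (b), consider an early round $t$ in cell $i$ and a decoy $j$. By (5), she loses at least $\lambda H\varphi_i(x_t)/\sqrt D$ if her indicator $\sigma$ differs from $\mathbf 1\{X_{ji}>0\}$. Condition on all randomness except $X_{ji}$ and the entries of its tape beyond the prefix. This determines whether round $t$ is an early visit to cell $i$. If it is, it also determines $x_t$ and $\sigma$. The conditional probability of a wrong indicator is therefore at least $e_{ji}$.

Consequently, the expected recommendation regret is at least
$$\frac{\lambda H}{\sqrt D}\,\mathbb E\bigg[\sum_i\Big(\frac1M\sum_{j\text{ decoy}}e_{ji}\Big)\sum_{t\text{ early in }i}\varphi_i(x_t)\bigg].$$
For an opened cell, the last sum is at least $n/4-1$. If (b) has probability at least $1/4$, the display is at least
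$$\frac{cNnH}{\sqrt D}\ge c'\sqrt D\,H^{-d-1}=\frac{c'TH}D.$$

In either case the expected regret under the prior is at least $cTH/D$. The same bound therefore holds for some fixed instance. ∎

## B Proof of Proposition 1

For the first claim, post the optimal contract and run MOSS for each user.

For the second, always show the best slates, and run the elimination loop of Algorithm 1 using only the leaves. Estimate $V$ at each leaf by the average payoff of all users over $\lceil C\log T/(M\epsilon^2)\rceil$ rounds. By Hoeffding's inequality, the conclusion of Lemma 4 holds.

A phase has $\mathcal O(1/\epsilon)$ leaves, and each round costs $\mathcal O(\epsilon)$. So the phase costs $\mathcal O(1+\log T/(M\epsilon^2))$. Stop at
$$\epsilon_\star\asymp\max\Big\{\frac1T,\Big(\frac{\log T}{MT}\Big)^{1/3}\Big\}.$$
Summing over the $\mathcal O(\log T)$ phases and adding $\mathcal O(T\epsilon_\star)$ gives the bound. ∎

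## C Proof of Theorem 4

### Upper Bound

Use a grid of spacing $\epsilon$. For each user, creator and grid point, keep an upper confidence bound of width $C\sqrt{\log(MT)/\max\{1,m\}}$, where $m$ counts its samples. Play the contract and slates with the largest optimistic payoff.

All confidence intervals are valid with probability at least $1-1/T$. On that event, a round costs at most $(L+1)\epsilon$ plus twice the average width used. Each user contributes $T$ widths spread over $\mathcal O(K/\epsilon)$ pairs, and these sum to $\mathcal O(\sqrt{KT\log(MT)/\epsilon})$. Take $\epsilon=(K\log(MT)/T)^{1/3}$. If this exceeds one, the trivial bound $T$ suffices. ∎

### Lower Bound

Let $D=\lceil2\log(100MK)\rceil$. For return-based contracts with $S=1$, the constants in the lower bound of Appendix A depend only on $L$. That bound proves the claim if $T$ is bounded or $K<2D^4$. So assume that $T$ and $D$ are large and that $q=D^4/K\le1/2$. Set
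$$H=\frac1{11}\Big(\frac K{D^3T}\Big)^{1/3},\qquad N=\Big\lfloor\frac1{4H}\Big\rfloor,\qquad n=\Big\lfloor\frac D{8H^2}\Big\rfloor,\qquad s=\Big\lfloor\frac1q\Big\rfloor.$$
Then $H\le1/(11D)$, $N\ge1/(8H)$, and $11^3TH/32\le sn\le11^3TH/8$. It follows that
$$sn\le T/2,\qquad T/(sn)\le N/4.\tag{8}$$

Use the cells of Appendix A and the return-based means (4), now with $\beta_{jk}=2+H\sum_iX_{jki}\varphi_i$. Each triple $(j,k,i)$ has its own tape of signs with mean $HX_{jki}$. When creator $k$ is shown to user $j$ in cell $i$, her rating is generated from $\varphi_i(x_t)$ times the next entry. A prefix again consists of $n$ entries.

*Step 1: the prior.* Let $U$ be uniform on $\{0,\dots,D-1\}$. Let $\nu^+$ and $\nu^-$ be the laws of $\cos(2\pi U/D)$ and $\cos(2\pi(U+\frac12)/D)$. Their moments of order below $D$ agree, because averaging a trigonometric polynomial of degree below $D$ over $D$ equally spaced angles returns its constant term. Moreover, $\nu^+(\{1\})=1/D$, while $\nu^-$ is supported on $[-1,1-2/D^2]$.

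Choose $i^\star$ uniformly. Independently for each pair $(j,i)$:

1. Draw $\vartheta\sim\nu^-$ if $i=i^\star$, and $\vartheta\sim\nu^+$ otherwise.
2. *Mark* each creator independently with probability $q(1-\vartheta)$.
3. Draw $X_{jki}$ independently, from $\nu^+$ for marked creators and from $\nu^-$ for the others.

Let $\mathbb P_i$ be the law given $i^\star=i$, and let $\mathbb P_0$ use $\vartheta\sim\nu^+$ in every cell.

In cell $i^\star$, given $\vartheta$, the coefficients independently equal one with probability at least $2q/D^3=2D/K$. So every user has such a coefficient, except with probability $Me^{-2D}$. In every other cell, at least $M/(2D)$ users have no marked creator, except with total probability $Ne^{-M/(8D)}$. The two exceptions have probability at most $1/8$. When neither occurs, every round outside cell $i^\star$ costs at least $\lambda H/D^3$.

*Step 2: indistinguishability.* Let $E_i$ be the event that cell $i$ is visited more than $sn$ times. We claim that $\mathbb P_i(E_i)\le\mathbb P_0(E_i)+1/8$.

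By Lemma 5, the prefix laws under $\nu^+$ and $\nu^-$ are within $2e^{-D/2}$ in total variation. Modify both priors in cell $i$ as follows. Draw every prefix from the $\nu^-$ prefix law, and draw the rest of each tape from its original conditional law given the prefix and the mark. This changes the probability of $E_i$ under each prior by at most $2MKe^{-D/2}\le1/50$.

A mark now matters only once its creator has been shown to that user more than $n$ times in cell $i$. During the first $sn$ visits, this happens for at most $s$ creators per user. A user's marks are exchangeable and independent of the prefixes, so they may be drawn in the order in which they are needed. Thus $E_i$ is determined by $s$ marks per user, together with independent randomness that has the same law under both priors.

Given $\vartheta$, these marks have law $\big(\delta_0+q(1-\vartheta)(\delta_1-\delta_0)\big)^{\otimes s}$, where $\delta_0,\delta_1$ are point masses. Expand the product and average over $\vartheta$. The terms of degree below $D$ agree under $\nu^+$ and $\nu^-$. The total variation distance per user is therefore at most
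$$\sum_{k\ge D}\binom sk(4q)^k\le\sum_{k\ge D}\frac{4^k}{k!}\le e^{-D}.$$
Since $2/50+Me^{-D}\le1/8$, the claim follows.

*Step 3: conclusion.* By (8), $\sum_i\mathbb P_0(E_i)\le T/(sn)\le N/4$. Hence $\mathbb P(E_{i^\star})\le3/8$. With probability at least $1/2$, the gap from Step 1 holds and at least $T/2$ rounds are spent outside cell $i^\star$. Therefore
$$\mathfrak R(M,T)\ge\frac{\lambda TH}{4D^3}\ge c\,\frac{K^{1/3}T^{2/3}}{\log^4(MK)}.\qquad∎$$
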